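\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MP}{\mathcal{P}}
\newcommand{\MQ}{\mathcal{Q}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\ce}[1]{\lceil #1\rceil}

\title{Folding Integer Variables:\\ A Characterization of the Exact Templates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Color refinement reduces a linear program by replacing each class of variables with its sum. For integer variables the reduced program is in general only a relaxation. We determine when the output of color refinement certifies that nothing is lost. The \emph{template} of a partitioned integer matrix records how often each coefficient occurs in a row and in a column of each block. We call a template \emph{exact} if every integer solution of the reduced program extends to the original one, for all matrices with this template, all class-wise integer bounds and all side constraints on the class sums. We prove that the exact templates are precisely the forests with coefficients $\pm1$ that satisfy an explicit condition on degrees and divisibility. The condition is tested on the template alone, and solutions are recovered in polynomial time by network flows, even when the recovery problem has fractional vertices. In contrast, if the bounds are fixed along with the template and arbitrary integer coefficients are allowed, it is undecidable whether the reduction preserves feasibility for all matrices with that template.
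\end{abstract}

\noindent\textbf{Keywords:} mixed-integer linear programming, color refinement, orbital shrinking, total unimodularity, undecidability

\section{Introduction}

Optimization models often contain many variables that play the same role. In a convex problem one may average over such variables and keep one representative of each class. Averaging destroys integrality, and integer programming solvers therefore tend to break symmetry instead of removing it~\cite{Margot}. This work asks how far the convex technique can be carried over. We begin with the results that lead to this question.

\medskip
\noindent\textbf{Folding continuous variables}\\
B\"odi, Herr and Joswig~\cite{BHJ} restrict a linear program to the fixed space of its symmetry group. Grohe, Kersting, Mladenov and Selman~\cite{GKMS} show that an equitable partition, found by color refinement, serves the same purpose. This reduction is called \emph{folding}. It has analogues in semidefinite programming~\cite{PP} and convex learning problems~\cite{ZC}, and it is part of recent GPU presolvers~\cite{GPU}. Its validity depends only on the block sums that color refinement reports. The positions of the nonzeros inside a block are irrelevant.

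\medskip
\noindent\textbf{Folding integer variables}\\
Orbital shrinking~\cite{FL,FLSW,Salvagnin} replaces each class of integer variables by an integer sum. This gives a relaxation, and a possibly hard subproblem decides whether a reduced solution can be unfolded. The closest work to ours is by van der Hulst~\cite{vdH}, who proves that the reduction is exact when this subproblem has a perfect formulation. He certifies this by finding an affine totally unimodular decomposition~\cite{BHWZ} of the original matrix, and reports that affected benchmark instances are solved more than twice as fast on average. The certificate is sufficient but not necessary, and it uses more than the output of color refinement.

Some special cases are classical. Baum and Trotter~\cite{BT} treat identical copies of a totally unimodular system. De Werra~\cite{deWerra} and Baranyai~\cite{Baranyai} round uniform fractional solutions by flows. Budish, Che, Kojima and Milgrom~\cite{BCKM} study set systems in which \emph{every} fractional point can be rounded. Folding requires this only for points that are constant on classes, which turns out to be a different condition.

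\medskip
\noindent\textbf{What color refinement determines}\\
The graphs that color refinement identifies up to isomorphism were classified in~\cite{AKRV,KSS}. Butti and Dalmau~\cite{BD} characterize the constraint languages for which it determines satisfiability. There the language is fixed and the degrees are arbitrary. In our problem the degrees are fixed, and their arithmetic decides the answer.

\paragraph{Contribution}
The \emph{template} of a partitioned matrix is the graph of its nonzero blocks, labelled with their coefficients and their row and column degrees. We call it \emph{exact} if folding the integer variables loses nothing, whatever the class sizes, the positions of the nonzeros, the class-wise integer bounds and the side constraints on the class sums. As in the theorem of Hoffman and Kruskal~\cite{HK}, the property concerns all right-hand sides at once.

Our main result, Theorem~\ref{thm:main}, characterizes the exact templates. They are forests with coefficients $\pm1$. At a class of variables, any number of branches may be attached if they satisfy a divisibility and degree condition. At most two other branches are allowed, and each must meet every variable of the class only once. The test runs on the template alone, and postsolve is a sequence of network flow computations. The criterion accepts programs whose subproblem has fractional vertices, so these reductions are not obtained from perfect subproblems. Conversely, no sound rule that looks only at the template can accept more.

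Our second result, Theorem~\ref{thm:undecidable}, shows that the quantifier over the bounds cannot be dropped. For a template with arbitrary integer coefficients and one fixed choice of bounds, it is undecidable whether folding preserves feasibility for all matrices with that template.

\paragraph{Outline}
Section~\ref{sec:def} defines templates and exactness. Section~\ref{sec:suff} states the criterion and proves that it is sufficient, and Section~\ref{sec:nec} proves that it is necessary. Section~\ref{sec:alg} treats detection, and Section~\ref{sec:fixed} treats fixed bounds.

\section{Templates and folded programs}
\label{sec:def}

Let $S\in\Z^{V\times W}$, and let $\MP$ and $\MQ$ be partitions of its rows $V$ and columns $W$. The \emph{graph} of $S$ joins $v\in V$ to $w\in W$ if $S_{vw}\ne0$. We write $x(U)=\sum_{w\in U}x_w$.

\begin{definition}
The partition $(\MP,\MQ)$ is \emph{regular} if, for every block $P\times Q$ and every $a\neq0$, all rows of the block contain the same number $r$ of entries $a$, and all columns of the block contain the same number $c$ of entries $a$. The \emph{template} is the bipartite multigraph $H$ on $\MP\cup\MQ$ with an edge $e=PQ$, labelled $(a_e,r_e,c_e)=(a,r,c)$, whenever $r>0$. A \emph{realization} of $H$ is any matrix with a regular partition whose template is $H$.
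\end{definition}

Regular partitions are equitable, and the coarsest one is found by color refinement with the coefficients as edge colors~\cite{BBG}. The class sizes satisfy $r_e|P|=c_e|Q|$, but they are not part of the template. All templates in this paper are assumed to have a realization. Let $R_{PQ}=\sum_{e=PQ}a_er_e$ be the matrix of row sums.

We consider programs of the form
\begin{equation}
\label{eq:milp}
\begin{aligned}
\min\ f(y,z)\quad\text{s.t.}\quad &(y,z)\in K,\quad y_Q=x(Q) && (Q\in\MQ),\\
&\alpha_P\le (Sx)_v+g_P(y,z)\le\beta_P && (v\in P\in\MP),\\
&\ell_Q\le x_w\le u_Q,\quad x_w\in\Z && (w\in Q\in\MQ).
\end{aligned}
\end{equation}
The bounds are integral or infinite, the set $K$ is arbitrary, and each $g_P$ is integer-valued on $K$. The vector $z$ holds the variables that are not aggregated, and $K$ holds all constraints that involve $x$ only through its class sums. The terms $g_P$ absorb constant blocks, like the term $UT$ in a decomposition $A=S+UT$ in~\cite{vdH}. With $\xi_Q=y_Q/|Q|$, the \emph{folded program} is
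\begin{equation}
\label{eq:fold}
\min\ f(y,z)\quad\text{s.t.}\quad (y,z)\in K,\quad y\in\Z^{\MQ},\quad \alpha\le R\xi+g(y,z)\le\beta,\quad \ell\le\xi\le u.
\end{equation}
The mean of $Sx$ over $P$ is $(R\xi)_P$, so~\eqref{eq:fold} is a relaxation of~\eqref{eq:milp}.

\begin{definition}
Fix a realization. A vector $\xi\in\R^{\MQ}$ is \emph{admissible} if $|Q|\xi_Q\in\Z$ for all $Q$. A \emph{rounding} of $\xi$ is a vector $x\in\Z^W$ such that
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item $\fl{\xi_Q}\le x_w\le\ce{\xi_Q}$ for all $w\in Q\in\MQ$,
\item $\fl{(R\xi)_P}\le (Sx)_v\le\ce{(R\xi)_P}$ for all $v\in P\in\MP$,
\item $x(Q)=|Q|\xi_Q$ for all $Q\in\MQ$.
\end{enumerate}
A template is \emph{exact} if, in every realization, every admissible vector has a rounding.
\end{definition}

\begin{proposition}
\label{prop:exact}
If $H$ is exact, then for every program~\eqref{eq:milp} with template $H$, every solution $(y,z)$ of~\eqref{eq:fold} extends to a solution of~\eqref{eq:milp}. If $H$ is not exact, then some integer linear program~\eqref{eq:milp} with template $H$ is infeasible although~\eqref{eq:fold} is feasible.
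\end{proposition}
\begin{proof}
Since $\alpha-g$, $\beta-g$, $\ell$ and $u$ are integral or infinite, a rounding of $\xi$ is feasible for~\eqref{eq:milp}. Conversely, if $\xi$ has no rounding, take the bounds from (R1) and (R2), put $g=0$, and let $K$ fix $y_Q=|Q|\xi_Q$.
\end{proof}

Negating all rows or all columns of a class does not affect exactness. By such reflections, the edges of any forest in $H$ can be given arbitrary signs. We use this without further comment.

\section{Unfolding integer solutions}
\label{sec:suff}

\subsection{Tame templates}

Suppose that $H$ is a forest, so that in particular it has no parallel edges. Choose positive \emph{weights} $\lambda$ on the classes with
\[
\lambda_Q=r_e\lambda_P\qquad\text{for every edge } e=PQ,\ P\in\MP,\ Q\in\MQ.
\]
They are unique up to a factor in each component. A \emph{branch} at a column class $Q$ is a component of $H-Q$ that contains a neighbor of $Q$. It is \emph{attached} by the edge from $Q$ to this neighbor.

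\begin{definition}
\label{def:tame}
A branch $B$ at $Q$ is \emph{free} if
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item $\lambda_X/\lambda_Q$ is an integer for every class $X\in B$, and
\item for every column class in $B$, its edge $e$ in the direction of $Q$ has $c_e=1$.
\end{enumerate}
Otherwise $B$ is \emph{rigid}. A template is \emph{tame} if it is a forest with coefficients $\pm1$, every column class has at most two rigid branches, and every rigid branch is attached by an edge $e$ with $c_e=1$.
\end{definition}

We illustrate the definition before proving that tame templates are exact.

\begin{example}
In the generalized assignment problem with identical items~\cite{vdH}, the capacity constraints belong to $K$. The remaining rows $\sum_ix_{ij}\le1$ give one star for each item type, centered at a row class and with $r_e=c_e=1$. This template is tame.
\end{example}

\begin{example}
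\label{ex:vub}
Consider the variable upper bounds $x_{i1}\le s_i$ and $x_{i2}\le s_i$ for $i=1,\dots,n$, with one class of $s$-variables and one class of $x$-variables, all binary. The template is a path with equal weights. The branch at the $s$-class is free, and the branch at the $x$-class is rigid and attached with $c_e=1$. So the template is tame. For $n=2$ and both class sums equal to $1$, the subproblem has the fractional vertex $s=(\frac12,\frac12)$, $x=(\frac12,\frac12,0,0)$.
\end{example}

\begin{example}
Let $x$ be indexed by the edges of a biregular bipartite graph with degrees at least $2$, with one constraint for each vertex. Suppose that each $x_w$ equals the sum of $k$ variables of its own, which select a tool, and that each tool has a constraint containing $d$ of these variables. The two vertex classes are rigid branches at the class of $x$. The third branch has relative weights $1$, $k$ and $k/d$. So the template is tame if and only if $d$ divides $k$.
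\end{example}

\subsection{Rounding by network flows}

The first lemma is a form of the flow rounding used in~\cite{deWerra,Baranyai}.

\begin{lemma}
\label{lem:flow}
Let $H$ be a forest with coefficients $\pm1$ in which every column class has at most two edges and $c_e=1$ for all $e$. Let $S$ realize $H$, and let $\tilde x\in\R^W$ have integral class sums. Then some $x\in\Z^W$ has the same class sums and satisfies $\fl{\tilde x}\le x\le\ce{\tilde x}$ and $\fl{S\tilde x}\le Sx\le\ce{S\tilde x}$.
\end{lemma}
\begin{proof}
We may assume that the two edges at a column class have opposite signs. Put $\tilde s=S\tilde x$ and consider the equations
\[
Sx-s=0,\qquad s(P)=\tilde s(P)\ \ (P\in\MP),\qquad x(Q)=\tilde x(Q)\ \ (Q\text{ has at most one edge}).
\]
Each $\tilde s(P)$ is a signed sum of class sums of $\tilde x$, so it is an integer. After negating some equations of the last kind, every variable has at most one coefficient $+1$ and at most one coefficient $-1$. This is a network flow system, so it has an integer solution $(x,s)$ between the floors and ceilings of $(\tilde x,\tilde s)$.

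Regard each column class with two edges as an arc between two row classes. By the equations for $s(P)$, the differences $x(Q)-\tilde x(Q)$ form a circulation on these arcs. The arcs form a forest, so all differences are zero.
\end{proof}

The next lemma explains the role of divisibility. A branch can link many variables of a class and still accept every rounding of that class.

\begin{lemma}
\label{lem:extend}
Let $H$ be any template. Let $B$ be a set of classes that is joined to the other classes by a single edge, from a row class in $B$ to a column class $Q\notin B$. Suppose that
\begin{enumerate}[label=(\roman*)]
\item $B\cup\{Q\}$ induces a tree with coefficients $\pm1$, whose weights are integers when $\lambda_Q=1$, and
\item every column class in $B$ has at most two edges, and they have $c_e=1$.
\end{enumerate}
Then, in every realization and for every admissible $\xi$, each rounding for $H-B$ extends to a rounding for $H$. The extension can be computed in polynomial time.
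\end{lemma}
\begin{proof}
Rows outside $B$ have no entries in columns of $B$, so only the constraints of $B$ matter. Let $Z$ be the polytope of all vectors $\zeta$, indexed by the column classes of $B\cup\{Q\}$, with
\[
\fl{\xi}\le\zeta\le\ce{\xi},\qquad \fl{(R\xi)_P}\le(R\zeta)_P\le\ce{(R\xi)_P}\quad(P\in B).
\]
Substitute $\eta_{X}=\lambda_{X}\zeta_{X}$. Then $\lambda_P(R\zeta)_P=\sum_{e=PX}a_e\eta_{X}$. A matrix with entries $0,\pm1$ whose graph is a forest is totally unimodular, and all scaled bounds are integers by~(i). Hence $\zeta_Q=\eta_Q$ is an integer at every vertex of $Z$.

Let $\theta=\xi_Q-\fl{\xi_Q}$. Write the restriction of $\xi$ as a convex combination of vertices of $Z$ and group the vertices by their $Q$-coordinate. This gives $\zeta^0,\zeta^1\in Z$ with
\[
\zeta^0_Q=\fl{\xi_Q},\qquad \zeta^1_Q=\ce{\xi_Q},\qquad \xi=\zeta^\theta,\qquad\text{where }\zeta^t=(1-t)\zeta^0+t\zeta^1 .
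\]
If $\theta=0$, we take $\zeta^0=\zeta^1=\xi$.

Let $x$ be the given rounding. We assign a number $t\in[0,1]$ to each row and column of $B\cup\{Q\}$, moving away from $Q$. For $w\in Q$ put $t_w=x_w-\fl{\xi_Q}$. A row receives the mean of $t$ over its neighbors in the preceding class. A column of $B$ receives the value of its unique neighbor in the preceding class. By regularity, $t$ has mean $\theta$ on every class.

For a column $w$ in a class $X$, put $\tilde x_w=\zeta^{t_w}_{X}$. This agrees with $x$ on $Q$, and its class sums are those required by (R3). Since $\zeta^t$ is affine in $t$, a row $v\in P\in B$ has activity $(S\tilde x)_v=(R\zeta^{t_v})_P$. As $\zeta^t\in Z$, the vector $\tilde x$ satisfies (R1) and (R2) on $B$.

The columns in $Q$ contribute integers to these activities. Lemma~\ref{lem:flow}, applied to the template induced by $B$, therefore rounds the other columns within the same bounds. The computation consists of one linear program and one flow problem.
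\end{proof}

\begin{theorem}
\label{thm:suff}
Every tame template is exact. Given a realization and an admissible vector, a rounding can be computed in polynomial time.
\end{theorem}
\begin{proof}
We use induction on the number of classes. If there is no free branch, then Lemma~\ref{lem:flow} applies with $\tilde x_w=\xi_Q$ for $w\in Q$.

Otherwise, let $B$ be an inclusion-minimal free branch, say at $Q$. Deleting $B$ makes no free branch rigid, so $H-B$ is tame and has a rounding. It remains to verify condition~(ii) of Lemma~\ref{lem:extend}.

Let $Q'\in B$ be a column class. Its edge toward $Q$ has $c_e=1$ by (F2). Its branches that do not contain $Q$ are proper subsets of $B$, so they are rigid and attached with $c_e=1$. If the branch containing $Q$ is rigid too, there is at most one other branch. If it is free, then $\lambda_Q/\lambda_{Q'}$ and $\lambda_{Q'}/\lambda_Q$ are both integers, so the two weights are equal. Any other branch at $Q'$ would then inherit (F1) and (F2) from $B$ and be free, so there is none.
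\end{proof}

\section{Obstructions to exactness}
\label{sec:nec}

We now construct a counterexample for every template that is not tame. Throughout, $\xi$ is zero on all column classes that are not mentioned. By (R1), every rounding is zero on these classes.

\subsection{Small class sums}

\begin{lemma}
\label{lem:coeff}
An exact template has coefficients $\pm1$ and no parallel edges.
\end{lemma}
\begin{proof}
Take many disjoint copies of a realization, and put $\xi_Q=1/|Q|$ for one class $Q$. Then $|(R\xi)_P|<1$ for all $P$. A rounding is a unit vector, and by (R2) the entries of its column in a class $P$ lie all in $\{0,1\}$ or all in $\{-1,0\}$.
\end{proof}

For the rest of this section, $H$ has coefficients $\pm1$ and no parallel edges. A cycle of $H$ is \emph{balanced} if, after reflections, each of its row classes has one positive and one negative edge on the cycle.

\begin{lemma}
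\label{lem:girth}
An exact template contains neither
\begin{enumerate}[label=(\roman*)]
\item an induced path $Q_0,P_1,Q_1,\dots,P_k,Q_k$ with $k\ge1$ whose first and last edges both have $c_e\ge2$, nor
\item an induced balanced cycle.
\end{enumerate}
\end{lemma}
\begin{proof}
Orient the path or cycle. Give each row class a positive edge to its predecessor and a negative edge to its successor. In case~(i), choose positive rational values $\xi_{Q_i}$ such that $R\xi$ vanishes on the path. In case~(ii), make $R\xi$ vanish in this way on all row classes of the cycle but one. After reversing the orientation and negating the rows if necessary, $R\xi\le0$ holds on the whole cycle.

Scale $\xi$ so that it is admissible for some realization, and let $N=\sum_Q|Q|\xi_Q$. Every finite graph has finite covers of arbitrarily large girth, since free groups are residually finite. A $t$-fold cover of the graph of a realization is again a realization. Choose one with girth greater than $2N$ and with $t>\max_Q\xi_Q$. A rounding of $\xi/t$ is a binary vector with exactly $N$ ones. Call their columns \emph{active}. It suffices to find a cycle whose columns are all active, since its length is at most $2N$.

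In case~(i), consider the active columns and their neighbors in $P_1,\dots,P_k$. Each such row has activity zero and hence at least two active neighbors. Each active column has at least two such rows, using $c_e\ge2$ at the ends of the path. So this subgraph contains a cycle.

In case~(ii), go from an active column to a neighbor in the next row class. That row has activity at most zero, so it has an active neighbor in the next column class. Repeating this gives an infinite walk without backtracking, and hence a cycle.
\end{proof}

\subsection{Local obstructions}

A \emph{fragment} is a finite simple bipartite graph whose vertices are assigned to classes and whose edges lie over edges of $H$. Over an edge $e=PQ$, we require that rows have degree at most $r_e$ and columns have degree at most $c_e$. A fragment is an \emph{obstruction} for $\xi$ if its rows have degree exactly $r_e$ whenever $\xi_Q\ne0$, and no integer vector on its columns satisfies (R1) and (R2).

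\begin{lemma}
\label{lem:complete}
If some rational $\xi$ has an obstruction, then $H$ is not exact.
\end{lemma}
\begin{proof}
Multiply the class sizes of a realization by a large common multiple of the denominators of $\xi$. Add new vertices to the obstruction until it has these sizes. Over each edge $e$, join the old vertices to distinct new vertices until they have full degree.

The missing degrees of the new vertices are at most $r_e$ on one side and at most $c_e$ on the other. They have the same sum $\sigma$ on both sides, and we may assume $\sigma\ge r_ec_e$. Any $k$ rows miss at most $\min(kr_e,\sigma)$ edges, while the missing column degrees $d_w$ satisfy $\sum_w\min(d_w,k)\ge\sigma\min(1,k/c_e)\ge\min(kr_e,\sigma)$. By the Gale--Ryser theorem, a simple graph on the new vertices supplies the missing degrees.

In the resulting realization $\xi$ is admissible. A rounding would satisfy (R1) and (R2) on the obstruction, which is impossible.
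\end{proof}

Consider an induced path $Q=Q_0,P_1,Q_1,\dots,Q_{j-1},P_j$, with weights along it normalized by $\lambda_Q=1$. We say that it has \emph{denominator} $D\ge2$ if $\lambda_{P_j}=E/D$ in lowest terms and all earlier weights are integers. In a forest, every branch that violates (F1) gives such a path, because the first fractional weight on a path from $Q$ belongs to a row class. The next lemma shows that this path acts like one side of a single row with $D$ entries.

\begin{lemma}
\label{lem:gadget}
Fix a path with denominator $D$ starting at $Q$, a rational value $\xi_Q$, and one of the inequalities
\[
x(U)\ge\fl{D\xi_Q},\qquad x(U)\le\ce{D\xi_Q}.
\]
Then $\xi$ can be chosen on the other column classes of the path with the following property. To any set $U$ of $D$ columns of $Q$ one can attach a fragment over the path, with one edge at each column of $U$ and with rows of full degree along the path, on which (R2) implies the chosen inequality. If $D\xi_Q$ is an integer, both inequalities are implied.
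\end{lemma}
\begin{proof}
Make the edges $Q_{i-1}P_i$ positive and the edges $P_iQ_i$ negative. Take $D\lambda_X$ vertices in each class $X$ of the path, using $U$ for $Q$. Join every column to exactly one row in each adjacent class of the path, so that every row has full degree. This is possible by the definition of the weights. The sum of all row activities is then $x(U)$.

If $j=1$, there is a single row and we are done. If $j\ge2$, then $\lambda_{P_1}=1$. Choose $\xi_{Q_1},\dots,\xi_{Q_{j-1}}$ so that $(R\xi)_{P_1}$ is an integer $h$ and $(R\xi)_{P_i}=0$ for $1<i<j$. Then $(R\xi)_{P_j}=(D\xi_Q-Dh)/E$, and (R2) gives
\[
Dh+E\Big\lfloor\frac{D\xi_Q-Dh}{E}\Big\rfloor\ \le\ x(U)\ \le\ Dh+E\Big\lceil\frac{D\xi_Q-Dh}{E}\Big\rceil .
\]
As $D$ and $E$ are coprime, we can make $Dh$ congruent to $\fl{D\xi_Q}$ or to $\ce{D\xi_Q}$ modulo $E$. This yields the first or the second inequality, respectively.
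\end{proof}

We call this fragment a \emph{gadget} on $U$.

\begin{lemma}
\label{lem:double}
In an exact template, the first edge $e$ of a path with denominator $D\ge2$ has $c_e=1$. In particular, every edge has $r_e=1$ or $c_e=1$.
\end{lemma}
\begin{proof}
Suppose that $c_e\ge2$, and put $\xi_Q=1/D$. The columns of $Q$ are binary, a gadget enforces $x(U)=1$, and each column may lie in two gadgets. We use the standard regular multigraphs without a perfect matching.

If $D$ is even, take three gadgets such that each pair shares $D/2$ columns. Adding their equations shows that $3$ is even.

If $D$ is odd, let the three pairs share $(D-1)/2$, $(D-1)/2$ and $(D+1)/2$ columns. One gadget needs one more column, and parity forces it to be $1$. Take two copies, and place their two forced columns in a further gadget with $D-2$ new columns.

In both cases we have an obstruction. The last claim follows because an edge with $r_e\ge2$ is a path with denominator $r_e$.
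\end{proof}

\begin{lemma}
\label{lem:forest}
An exact template is a forest.
\end{lemma}
\begin{proof}
Otherwise let $Q_1,P_1,\dots,Q_k,P_k$ be a shortest cycle. It is induced, and it is not balanced by Lemma~\ref{lem:girth}. We may assume that the edges $P_iQ_{i+1}$ with $i<k$ are negative and all its other edges are positive. Let $c_i$ and $c_i'$ be the column degrees on the edges $Q_iP_i$ and $Q_iP_{i-1}$, where $P_0=P_k$.

By Lemma~\ref{lem:girth}(i), there are no $i\ne j$ with $c_i\ge2$ and $c_j'\ge2$. So either all $c_i$ are $1$, or all $c_i'$ are $1$, or both are $1$ for all but one index $i$. In the last case, replace $c_i$ and $c_i'$ by their quotients by $\gcd(c_i,c_i')$. In all cases
\[
\Delta=\prod_ic_i+\prod_ic_i'\ \ge2
\]
is now coprime to every $c_i$ and $c_i'$. Let $p$ be a prime divisor of $\Delta$.

With these column degrees, the equations $r_en_P=c_en_Q$ along the cycle still have a positive solution. Take an integral one whose entries have greatest common divisor $1$. As $r_e=1$ or $c_e=1$ on each edge, disjoint stars give a fragment with these class sizes and exactly these degrees. If $p$ divided every $n_{P_i}$, it would also divide every $n_{Q_i}$. So $p\nmid n_{P_h}$ for some $h$.

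Define nonzero residues modulo $p$ by $\pi_1=1$ and $\pi_ic_i\equiv\pi_{i-1}c_i'$ for $2\le i\le k$. Since $p\mid\Delta$, we also have $\pi_1c_1+\pi_kc_1'\equiv0$. Hence every integer vector $x$ on the fragment satisfies
\[
\sum_{i}\pi_i\sum_{v\in P_i}(Sx)_v\equiv0\pmod p.
\]
The determinant of $R$ on the cycle is a sum of two positive products. So we can choose $\xi$ with $(R\xi)_{P_h}=1$ and $(R\xi)_{P_i}=0$ for $i\ne h$. Then (R2) makes the sum above equal to $\pi_hn_{P_h}\not\equiv0$, and the fragment is an obstruction.
\end{proof}

\subsection{Three rigid branches}

If three branches have pairwise coprime denominators, then for fractional $\xi_Q$ at most one of their gadgets is an equation. The other two leave slack, and parity alone gives no contradiction. Instead we use them to encode clauses. The following formula is in the spirit of the enforcing gadgets for bounded-occurrence satisfiability~\cite{BKS}.

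\begin{lemma}
\label{lem:sat}
There is a satisfiable formula, with three distinct variables in each clause, whose clauses can be split into two groups such that the following hold. Each literal occurs at most once in each group. Some variable $b^*$ is true in every satisfying assignment, and $\neg b^*$ does not occur.
\end{lemma}
\begin{proof}
Consider the two groups
\begin{align*}
&(\neg b_1\vee b_2\vee b),\quad(\neg b_2\vee b_3\vee b^*),\quad(b_1\vee\neg b_3\vee\neg b_4);\\
&(\neg b_3\vee b_4\vee b),\quad(b_1\vee b_2\vee b_3),\quad(\neg b_1\vee\neg b_2\vee\neg b_4).
\end{align*}
Suppose that $b$ and $b^*$ are false. If $b_3$ is true, then $b_4$, $b_1$ and $b_2$ are true in turn, and the last clause fails. If $b_3$ is false, then $b_2$ and $b_1$ are false, and the fifth clause fails. So the clauses imply $b\vee b^*$. They are satisfied, for either value of $b$, if $b_2,b^*$ are true and $b_1,b_3,b_4$ are false.

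Add a second copy with new variables in place of $b_1,\dots,b_4$, with $\neg b$ in place of $b$, and with the two groups exchanged. The twelve clauses have the stated properties.
\end{proof}

\begin{lemma}
\label{lem:three}
In an exact template, no column class has three branches that violate (F1).
\end{lemma}
\begin{proof}
Suppose that three branches at $Q$ give paths with denominators $d=D_1\le D_2,D_3$. Put $\xi_Q=1/d$, so the columns of $Q$ are binary. We speak of gadgets of types $1$, $2$ and $3$, and each column may lie in one gadget of each type. A gadget of type $1$ forces exactly one of its $d$ columns to be $1$. We call these columns a \emph{cell}.

For $i\in\{2,3\}$ write $D_i=q_id+s_i$ with $q_i\ge1$ and $0\le s_i<d$. We include $q_i-1$ new cells in every gadget of type $i$, which leaves room for $d+s_i$ columns. We choose the inequality in Lemma~\ref{lem:gadget} as follows.
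\begin{itemize}
\item If $s_i\le\fl{d/2}$, call $i$ a \emph{lower} type. Its gadget imposes $x(U)\ge1$ on any $d+s_i$ columns. Using a subset, it can impose this on any set with $|U|\ge d+\fl{d/2}$.
\item Otherwise $s_i\ge\ce{d/2}$, and we call $i$ an \emph{upper} type. Its gadget imposes $x(U)\le2$ on any $d+s_i$ columns. Adding new columns, it can impose this on any set with $|U|\le d+\ce{d/2}$.
\end{itemize}

Take the formula of Lemma~\ref{lem:sat} and fix a satisfying assignment. Represent each Boolean variable by a cell, split into one \emph{side} for each of its literals. The side of the literal that is true in the fixed assignment gets $\ce{d/2}$ columns, and the other gets $\fl{d/2}$. A solution $x$ makes a literal true if its side contains the $1$ of the cell.

Use type $2$ for the first group of clauses and type $3$ for the second. Every clause contains a literal whose side has $\ce{d/2}$ columns. So the sides of its three literals have at least $d+\fl{d/2}$ columns together, and the three opposite sides have at most $d+\ce{d/2}$. For a lower type, impose $x(U)\ge1$ on the former. For an upper type, impose $x(U)\le2$ on the latter. Either constraint implies the clause, and no column is used twice by one type. We obtain a fragment $F$ in which $b^*$ is true in every solution.

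Suppose that $2$ is a lower type. The columns on the side of $\neg b^*$ are zero and lie in no gadget of type $2$. Collect $d+\fl{d/2}$ of them from copies of $F$ and impose $x(U)\ge1$. This is an obstruction.

Suppose that $2$ is an upper type. The side of $b^*$ has sum $1$ and meets no gadget of type $2$. Impose $x(U)\le2$ on these sides in two copies of $F$ together with one new column, which is possible because $2\ce{d/2}+1\le d+\ce{d/2}$. The new column is forced to be zero. Forming a cell from $d$ such columns gives an obstruction.
\end{proof}

\begin{theorem}
\label{thm:main}
A template is exact if and only if it is tame.
\end{theorem}
\begin{proof}
Sufficiency is Theorem~\ref{thm:suff}. Let $H$ be exact. By Lemmas~\ref{lem:coeff} and~\ref{lem:forest}, it is a forest with coefficients $\pm1$. A rigid branch is attached with $c_e=1$, by Lemma~\ref{lem:double} if it violates (F1) and by Lemma~\ref{lem:girth}(i) if it violates (F2).

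Suppose that $Q$ has three rigid branches. By Lemma~\ref{lem:three}, one of them satisfies (F1). It therefore violates (F2) at some class $Q'$. The branch at $Q'$ that contains $Q$ is attached with $c_e\ge2$, so it is free. It contains the other branches at $Q$, and $\lambda_{Q'}/\lambda_Q$ is an integer. Hence these other branches are free at $Q$, a contradiction.
\end{proof}

\section{Detecting exact templates}
\label{sec:alg}

\begin{theorem}
Whether a template with $h$ classes and edges is exact can be decided with $O(h)$ arithmetic and gcd operations on numbers of polynomial length. If it is exact, then~\eqref{eq:milp} and~\eqref{eq:fold} have the same optimal value, and every solution of~\eqref{eq:fold} can be extended to a solution of~\eqref{eq:milp} in polynomial time.
\end{theorem}
\begin{proof}
Check that $H$ is a forest with coefficients $\pm1$, and compute the weights. Condition (F1) says that the greatest common divisor of the rational weights in the branch is an integer multiple of $\lambda_Q$. Condition (F2) is a conjunction over the edges of the branch. Both quantities are computed for all branches by one pass toward a root and one pass away from it. The other claims follow from Theorem~\ref{thm:main}, Theorem~\ref{thm:suff} and Proposition~\ref{prop:exact}.
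\end{proof}

A particular matrix may fold exactly although its template is not exact. Lemma~\ref{lem:extend} still helps in this case, because it can be combined with a test of the matrix itself.

\begin{corollary}
\label{cor:combine}
Let $S$ have a regular partition. Repeatedly delete sets of classes that satisfy the hypotheses of Lemma~\ref{lem:extend}. Let $S'$ be the remaining matrix, and let the rows of $T$ be the indicator vectors of its column classes. If $\left[\begin{smallmatrix}S'\\T\end{smallmatrix}\right]$ is totally unimodular, then every admissible vector has a rounding for $S$, and one can be computed in polynomial time.
\end{corollary}
\begin{proof}
For $S'$, the constraints (R1)--(R3) define a nonempty integral polytope~\cite{HK}. Compute a vertex and restore the deleted sets in reverse order.
\end{proof}

Without deletions, this is the total unimodularity condition of~\cite{vdH} in the case where all class sums are fixed. Example~\ref{ex:vub} shows that the deletions make it strictly more general.

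\section{Fixed bounds}
\label{sec:fixed}

A template that is not exact may still behave well for particular bounds. For instance, every $4$-regular graph has a $2$-factor by Petersen's theorem, but not every $4$-regular graph has a perfect matching. One might hope to refine Theorem~\ref{thm:main} to a test for templates with given bounds. We show that no complete test exists.

We use Slobodskoi's theorem~\cite{Slob}: given a finitely presented group $G$ and a word $\gamma$, it is undecidable whether $\gamma$ has a nontrivial image in some finite quotient of $G$.

\begin{lemma}
\label{lem:group}
The following is undecidable. Given a finite set $\mathcal R$ of words in letters $\pi_0^{\pm1},\dots,\pi_{k+1}^{\pm1}$, are there permutations $\pi_0,\dots,\pi_{k+1}$ without fixed points, on a finite set of odd size, for which every word in $\mathcal R$ is the identity?
\end{lemma}
\begin{proof}
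Let $G$ have generators $g_1,\dots,g_{k-1}$, and let $g_k$ be a new letter. Substitute $g_i=\pi_i\pi_{k+1}^{-1}$ for $1\le i\le k$. Let $\mathcal R$ consist of the relators of $G$ and the word $\pi_0^{-1}\gamma^{-1}g_k\gamma g_k^{-1}$. If the required permutations exist, they give a finite quotient of $G$, and $\gamma$ is nontrivial in it because $\pi_0$ is.

Conversely, let $\gamma$ have order $q\ge2$ in a finite quotient. Let $G$ act on a large even number of copies of this quotient and on one more fixed point. The number $n$ of points is odd. Identify them with $\Z_n$ so that $\gamma$ fixes $0$ and has the cycles $(1,\dots,q)$, $(q+1,\dots,2q)$, and so on.

Put $g_k(v)=2v+1$. The permutation $\gamma$ moves every $v\ne0$ by $1$ or $1-q$. Its conjugate $g_k\gamma g_k^{-1}$ fixes $1$ and moves every other point by $2$ or $2-2q$. Since $n>2q$, the two permutations differ at every point. So $\pi_0=\gamma^{-1}g_k\gamma g_k^{-1}$ has no fixed point.

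For $n\ge2k+2$, Hall's theorem gives a permutation $\pi_{k+1}$ with $\pi_{k+1}(v)\notin\{v,g_1^{-1}(v),\dots,g_k^{-1}(v)\}$ for all $v$. Then neither $\pi_{k+1}$ nor any $\pi_i=g_i\pi_{k+1}$ has a fixed point.
\end{proof}

\begin{theorem}
\label{thm:undecidable}
The following is undecidable. Given a template with arbitrary integer coefficients and finite integer bounds $\alpha,\beta,\ell,u$, is it true for every realization that~\eqref{eq:milp}, with no side constraints and $g=0$, is feasible whenever~\eqref{eq:fold} is feasible?
\end{theorem}
\begin{proof}
Let $\mathcal R$ be as in Lemma~\ref{lem:group}, with words of length at most $L$. Consider any permutations $\pi_0,\dots,\pi_{k+1}$ without fixed points on a finite set $\Omega$. We define a parity system in the manner of Tseitin~\cite{Tseitin}, in which a point is excused if it shows that some word of $\mathcal R$ moves it.

A \emph{state} is a map from the words of length at most $L$ to a set of $2|\mathcal R|+1$ colors. Each arc $(v,\pi_iv)$ carries a variable whose value consists of a state for its tail, a state for its head, and a bit. The constraint at $v$ involves its $p=2(k+2)$ incident arcs and requires the following.
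\begin{enumerate}[label=(\alph*)]
\item All these arcs give $v$ the same state $f_v$.
\item On the arc $(v,\pi_iv)$, the states $f$ of the tail and $f'$ of the head satisfy $f'(\omega)=f(\omega\pi_i)$ and $f(\omega)=f'(\omega\pi_i^{-1})$ for all words $\omega$ shorter than $L$.
\item The bits of these arcs have odd sum, or $f_v(\rho)\ne f_v(1)$ for some $\rho\in\mathcal R$.
\end{enumerate}
By induction on the length of $\omega$, conditions (a) and (b) say that $f_v(\omega)=\chi(\omega v)$ for a coloring $\chi$ of $\Omega$.

We claim that the system is infeasible if and only if some orbit has odd size and is fixed pointwise by all words in $\mathcal R$. In such an orbit every point needs an odd bit sum, which is impossible because each bit is counted twice. If there is no such orbit, choose $\chi$ with $\chi(\rho v)\ne\chi(v)$ whenever $\rho v\ne v$. This is a coloring of a graph of maximum degree at most $2|\mathcal R|$, so it exists. In each orbit, choose the bits along a spanning tree so that all points have odd sum, except for one moved point if the orbit is odd. This proves the claim.

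Next we write the constraint at $v$ as one equation. Number the possible values of an arc by $0,\dots,M-1$, and let $\mathcal T$ be the set of allowed $p$-tuples. With a binary variable $x'_\tau$ for each $\tau\in\mathcal T$, the equation
\[
\sum_{j=1}^{p}M^{j-1}x_j-\sum_{\tau\in\mathcal T}\Big(M^p+\sum_{j=1}^pM^{j-1}\tau_j\Big)x'_\tau=-M^p
\]
holds if and only if exactly one $x'_\tau$ is $1$ and $(x_1,\dots,x_p)=\tau$.

The resulting template has one row class, a column class with two edges for each $\pi_i$, and a column class with one edge for each $\tau$. All edges have $r_e=c_e=1$. The two entries of an arc column have different values and so lie in different rows. Hence the realizations of this template are exactly the systems above, for all finite sets $\Omega$ and all permutations without fixed points.

If the answer for $\mathcal R$ is no, every realization is feasible. If it is yes, with a set of size $n$, then two copies of this set give an infeasible realization. It has the same folded program as the realization in which every $\pi_i$ is one cycle of length $2n$. The latter is feasible by the claim, so the folded program is feasible too.
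\end{proof}

\section{Discussion}

Theorem~\ref{thm:main} settles which integer variables can be folded on the evidence of the template alone. Beyond network structure, the only source of exactness is the divisibility condition, and even there the postsolve reduces to network flows. This is consistent with the observation in~\cite{vdH} that network matrices yield more reductions than their transposes.

The necessity part has a specific scope. Its counterexamples may be much larger than a given instance, and they need not have any symmetry. A test that inspects the given matrix, as in Corollary~\ref{cor:combine}, can therefore succeed where the template test fails. We have not measured how often the new reductions apply to benchmark instances.

Two questions remain open. The first is to characterize the templates that are exact for all realizations whose classes are the orbits of a group. The second is to classify the complexity of the rounding problem for templates that are not exact. Our obstructions suggest a boundary between cases that resemble general matching, as in Lemma~\ref{lem:double} with $c_e=2$, and cases that encode satisfiability, as in Lemma~\ref{lem:three}.

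\end{document}
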